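\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\IF}{IF}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Proof of the Asymptotic Distribution of the Robust Conditional Likelihood Ratio Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conditional likelihood ratio (CLR) statistic built from M-estimators can withstand both weak instruments and outliers. The main result of Klooster and Zhelonkin (2024) is that its asymptotic conditional null distribution is the classical one. We give a short, self-contained proof. The event that the statistic is at most $c$ is a polynomial inequality of degree six in the estimator, and convergence to a normal law is automatically uniform over such inequalities. The estimator can therefore be treated as exactly normal. No limit of an auxiliary statistic is needed, and irrelevant, weak and strong instruments are covered by one argument. We prove asymptotic normality directly, without Fr\'echet differentiability. The quadratic equation behind the proof also gives the influence function of the statistic in a few lines.
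\end{abstract}

\noindent{\it Keywords:} Conditional test; Influence function; M-estimator; Polynomial inequality; Robust test; Weak instrument.

\section{Introduction}\label{sec-intro}
In the linear instrumental variable (IV) model, the usual $t$-test is unreliable when the instruments explain little of the endogenous regressor \citep{SS97}. The standard remedies are the AR test \citep{AR49}, the K test \citep{K02} and the conditional likelihood ratio (CLR) test \citep{M03}. All three are functions of least squares estimators and share their sensitivity to outliers. \citet{KZ24}, henceforth KZ, replace least squares by M-estimators. Their main result, Proposition~4, is that the resulting CLR statistic keeps the conditional null distribution found by Moreira. Their Proposition~1 gives its influence function.

The proof in KZ has four stages. Asymptotic normality is taken from the Fr\'echet differentiability theory of \citet{C86} and the inequality of \citet{DKW56}. The limit of the K statistic is then derived as in \citet{K05}. A random projection gives the limit of a further statistic, J. Finally, these limits are shown to be independent and are combined. The argument uses a limit for $\sqrt n$ times the conditioning statistic. This limit does not exist when the instruments are strong, so that case needs separate treatment.

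Other proofs for CLR statistics are also organized by instrument strength. \citet{AMS06} treat weak and strong instruments in turn, and the recent proof of \citet{L25} applies Cochran's theorem in the weak instrument limit. Results that hold for all strengths have been obtained by strong approximation \citep{Mi10} and by classifying drifting subsequences \citep{AG17,ACG20}. Closest to us in spirit are \citet{AM16}, who pass uniformly to a Gaussian model under Lipschitz-type conditions on the statistic. These articles also handle matters that do not arise in the proposition of KZ, such as estimated covariance matrices.

In this article, we show that no limits of test statistics have to be computed. The CLR statistic solves a quadratic equation, so its distribution function is the probability of a polynomial inequality in the estimator. The sample size and the instrument strength affect the coefficients of the polynomial, but not its degree. An inequality is unchanged by a positive factor, so the coefficients may be kept on the unit sphere, and compactness makes the normal approximation uniform. What remains is one exact calculation with a normal vector. We also prove the asymptotic normality ourselves, under conditions weaker than those of KZ. The outside tools are the law of large numbers, the central limit theorem, dominated convergence, the continuous mapping theorem and, only to show that the estimator exists, Brouwer's fixed point theorem.

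The ingredients have precedents. The exact normal calculation is due to \citet{M03} and \citet{K02,K05}; see \citet{ASS19} for the reduced form version. The form of the acceptance region without a square root is known \citep{Mi10,A16}, and polynomial structure in the hypothesized parameter is used to compute confidence sets \citep{MS26}. Our Lemma~\ref{lem-poly} is a polynomial variant of the uniformity theorem for half-spaces of \citet{R62}. Our Lemma~\ref{lem-m} follows the classical fixed point treatment of estimating equations \citep{AS58}. Our contribution is to use the polynomial form in place of the asymptotic analysis of the statistics, which we have not seen done elsewhere.

One point of interpretation matters. KZ state their result ``conditional on $D(F_n,\beta_0)=\tilde D$'', and their proof conditions in the normal limit. We prove the result in a form that includes this meaning, and also for conditioning on small neighborhoods of $\tilde D$. If one conditions instead on the exact value in the finite sample, the statement is false under their assumptions (Example~\ref{ex-exact}).

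Section~\ref{sec-model} fixes the model. Section~\ref{sec-inf} defines the statistics and states the results, with the main result in Section~\ref{sec-dist}. Section~\ref{sec-concl} concludes. The regularity conditions and all proofs are in the Appendix.

\section{Instrumental Variables Model}\label{sec-model}
We use the model for which KZ state their results,
\[
y=\beta x+u,\qquad x=z^\top\pi+v,
\]
with a scalar endogenous regressor $x$ and instruments $z\in\mathbb R^k$. The reduced form coefficient of $y$ on $z$ is $\delta=\pi\beta$. Put $\theta=(\delta^\top,\pi^\top)^\top$. The data are $n$ independent copies of $d=(y,x,z^\top)^\top\sim F_\theta$, with empirical distribution $F_n$. The null hypothesis is $H_0\colon\beta=\beta_0$, and it enters only through $\delta=\pi\beta_0$. We omit $\beta_0$ from the arguments of all statistics.

\section{Robust Inference}\label{sec-inf}

\subsection{Influence Function and M-estimators}
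Let $F_t=(1-t)F_\theta+t\Delta_d$, where $\Delta_d$ is the unit mass at $d$. The influence function $\IF(d;T,F_\theta)$ of a functional $T$ is the right derivative of $T(F_t)$ at $t=0$ \citep{H74}.

Let $\Psi(d,\tau)\in\mathbb R^{2k}$ stack the scores for the regressions of $y$ on $z$ and of $x$ on $z$. The M-functional $T(G)=\{\delta(G)^\top,\pi(G)^\top\}^\top$ solves
\begin{equation}\label{eq-m}
\int\Psi\{d,T(G)\}\,dG=0 .
\end{equation}
Write $\dot\Psi(d)$ for the derivative of $\Psi(d,\cdot)$ at $\theta$, and set
\[
M=-\int\dot\Psi\,dF_\theta,\qquad
\Sigma=\begin{pmatrix}\Sigma_{\delta\delta}&\Sigma_{\delta\pi}\\ \Sigma_{\pi\delta}&\Sigma_{\pi\pi}\end{pmatrix}
=M^{-1}\int\Psi(d,\theta)\Psi(d,\theta)^\top dF_\theta\;M^{-\top}.
\]

\begin{lemma}\label{lem-m}
Under Assumption~\ref{ass}, there is an $\eta>0$ such that \eqref{eq-m} has a solution within distance $\eta$ of $\theta$, both for $G=F_t$ with $t$ small and, almost surely, for $G=F_n$ with $n$ large. For any measurable choice of such solutions, $\IF(d;T,F_\theta)=M^{-1}\Psi(d,\theta)$ and
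\begin{equation}\label{eq-clt}
\xi_n=\sqrt n\,\Sigma^{-1/2}\{T(F_n)-\theta\}\overset{d}{\to}\xi\sim\mathcal N(0,I_{2k}).
\end{equation}
\end{lemma}

From now on $T$ denotes such a solution, defined arbitrarily when there is none. Any consistent sequence of solutions lies within $\eta$ of $\theta$ with probability tending to one, and so also satisfies \eqref{eq-clt}.

\subsection{The Robust Conditional Likelihood Ratio Statistic}
Define the matrices
\[
\Omega=\Sigma_{\delta\delta}-\beta_0(\Sigma_{\delta\pi}+\Sigma_{\pi\delta})+\beta_0^2\Sigma_{\pi\pi},\qquad
C=\Sigma_{\pi\delta}-\beta_0\Sigma_{\pi\pi},\qquad
\Lambda=\Sigma_{\pi\pi}-C\Omega^{-1}C^\top ,
\]
and two linear functions of $T(G)$,
\[
g(G)=\delta(G)-\beta_0\pi(G),\qquad D(G)=\pi(G)-C\Omega^{-1}g(G).
\]
The statistics of KZ are
\begin{gather*}
RAR=g^\top\Omega^{-1}g,\qquad RK=\frac{(g^\top D)^2}{D^\top\Omega D},\qquad RW=D^\top\Lambda^{-1}D,\\
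RCLR=\tfrac12\Big\{RAR-RW+\sqrt{(RAR-RW)^2+4\,RW\cdot RK}\Big\}.
\end{gather*}
We put $RK=0$ when $D=0$. This choice does not affect $RCLR$, since then $RW=0$. By the quadratic formula, $RCLR$ is the larger root $\lambda$ of
\begin{equation}\label{eq-quad}
\lambda(\lambda+RW-RAR)=RW\cdot RK,
\end{equation}
and the other root is not positive.

\subsection{Robustness Properties}
Let $RK(\cdot\,|\tilde D)$ and $RCLR(\cdot\,|\tilde D)$ be the functionals obtained by holding $D$ fixed at $\tilde D$. The next result is Proposition~1 of KZ, together with the formulas it needs from their Proposition~2. KZ differentiate each statistic twice and apply L'H\^opital's rule. We read the result off \eqref{eq-quad}.

\begin{proposition}\label{prop-if}
Suppose that $H_0$ and Assumption~\ref{ass} hold, and let $\dot g=(I_k,\,-\beta_0I_k)M^{-1}\Psi(d,\theta)$. Then
\[
\IF\Big\{d;\sqrt{RCLR(\cdot\,|\tilde D)},F_\theta\Big\}=
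\begin{cases}
\IF\big\{d;\sqrt{RAR},F_\theta\big\}=\|\Omega^{-1/2}\dot g\|,&\tilde D=0,\\[4pt]
\IF\Big\{d;\sqrt{RK(\cdot\,|\tilde D)},F_\theta\Big\}=\dfrac{|\tilde D^\top\dot g|}{\|\Omega^{1/2}\tilde D\|},&\tilde D\neq0.
\end{cases}
\]
\end{proposition}

A bounded score thus gives a bounded influence function. For least squares, $\dot g=(\int zz^\top dF_\theta)^{-1}z(y-\beta_0x)$, and the influence function is unbounded.

\subsection{Asymptotic Distributions}\label{sec-dist}
Say that a subset of a Euclidean space has \emph{order $r$} if it can be written as $\{p_1\le0,\dots,p_r\le0\}$ with polynomials $p_j$ of degree at most $r$. Balls, ellipsoids and the whole space have order $2$, and closed boxes and orthants in $\mathbb R^k$ have order $2k$. A set of order $r$ also has every larger order, and its preimage under an affine map has order $r$.

\begin{lemma}\label{lem-poly}
If $\xi_n\overset{d}{\to}\xi$ and $\xi$ has a Lebesgue density, then for every $r$,
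\[
e_{n,r}=\sup_{S\text{ of order }r}\big|P(\xi_n\in S)-P(\xi\in S)\big|\to0 .
\]
\end{lemma}

For $w\ge0$, let $H_w$ be the distribution function of
\begin{equation}\label{eq-law}
\tfrac12\Big\{\chi^2_{k-1}+\chi^2_1-w+\sqrt{(\chi^2_{k-1}+\chi^2_1+w)^2-4w\chi^2_{k-1}}\Big\},
\end{equation}
where the two chi-squared variables are independent and $\chi_0^2=0$. The main result says that, asymptotically, $D(F_n)$ is normal and $nRCLR(F_n)$ given $D(F_n)=\tilde D$ has distribution function $H_{\tilde W}$. It covers Propositions~3 and~4 of KZ.

\begin{proposition}\label{prop-main}
Suppose that $H_0$ and Assumption~\ref{ass} hold. Let $\varphi_n$ be the $\mathcal N(\pi,\Lambda/n)$ density, and write $\tilde W=n\tilde D^\top\Lambda^{-1}\tilde D$. Then for every $r$, as $n\to\infty$,
\begin{equation}\label{eq-main}
P\big\{nRCLR(F_n)\le c,\ D(F_n)\in B\big\}-\int_B H_{\tilde W}(c)\,\varphi_n(\tilde D)\,d\tilde D\;\to\;0,
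\end{equation}
uniformly over $c>0$ and sets $B\subset\mathbb R^k$ of order $r$. Moreover, $nRAR(F_n)\overset{d}{\to}\chi^2_k$ and $nRK(F_n)\overset{d}{\to}\chi^2_1$.
\end{proposition}

KZ print $\tilde W$ without the factor $n$, but their test evaluates it at $\sqrt nD(F_n)$, which is the scaling used here. Their proof concerns the situation in which $\sqrt nD(F_n)$ has a limit. In that situation, taking orthants for $B$ shows that $\{nRCLR(F_n),\sqrt nD(F_n)\}$ converges in distribution to a pair whose conditional law is exactly \eqref{eq-law}. Statement \eqref{eq-main} remains valid when there is no such limit.

Two consequences make the conditioning explicit. The first conditions on a small neighborhood, as \citet{LWZ22} do in a many-instrument problem. The second concerns the test, whose critical value $c_\alpha(w)$ is the $1-\alpha$ quantile of $H_w$.

\begin{corollary}\label{cor}
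Suppose that $H_0$ and Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\tilde D=\tilde D_n$ be any sequence with $\sqrt n(\tilde D-\pi)$ bounded, which is the scale on which $D(F_n)$ varies. Then
\[
\lim_{\varepsilon\downarrow0}\,\limsup_{n\to\infty}\,\sup_{c>0}\Big|P\big\{nRCLR(F_n)\le c\ \big|\ \sqrt n\|D(F_n)-\tilde D\|\le\varepsilon\big\}-H_{\tilde W}(c)\Big|=0 .
\]
\item For $0<\alpha<1$, $P[nRCLR(F_n)>c_\alpha\{nRW(F_n)\}]\to\alpha$.
\end{enumerate}
\end{corollary}

Joint weak convergence does not in general carry over to exact conditional distributions; see \citet{G94}. The following example shows that one cannot put $\varepsilon=0$ in part (a).

\begin{example}[Conditioning on an exact value]\label{ex-exact}
Let $k=1$ and $\beta=\beta_0=0$. Let $z$ be uniform on $\{-1,1\}$, and let $(u,v)$ be independent of $z$ and uniform on the four points $\pm(\sqrt2,1)$, $\pm(-1,\sqrt2)$. Use the Mallows score $z\rho(y-zb)/\max(1,z^2)$ for the coefficient $b$, and the same score with $x$ in place of $y$, where $\rho(s)=\max\{-3,\min(s,3)\}$. This score is bounded, continuous, uniformly Lipschitz in $b$, and linear in $b$ near the true value for data near the support. It meets the conditions of KZ, with $M=I_2$ and $\Sigma=\frac32I_2$.

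The least squares residuals are at most $2\sqrt2<3$ in absolute value, so $T(F_n)$ equals the least squares estimator. Hence, for some random integers $N_1$ and $N_2$,
\[
n\,g(F_n)=\sum_iz_iu_i=\sqrt2N_1-N_2,\qquad n\{D(F_n)-\pi\}=\sum_iz_iv_i=N_1+\sqrt2N_2 .
\]
Since $\sqrt2$ is irrational, $D(F_n)$ determines $N_1$ and $N_2$, and therefore $RCLR(F_n)$. For every $n$ and every attainable $\tilde D$, the law of $nRCLR(F_n)$ given $D(F_n)=\tilde D$ is a point mass. It cannot approach \eqref{eq-law}, which here is $\chi^2_1$.
\end{example}

\subsection{Mallows Type Scores and Weak Instruments}
The proof of Proposition~\ref{prop-main} bounds the error in \eqref{eq-main} by $2e_{n,r+6}$, a number that depends only on the law of $\xi_n$. Proposition~\ref{prop-main} and Corollary~\ref{cor} therefore hold along any sequence of null models that satisfies \eqref{eq-clt}.

Suppose that the score depends only on $z$ and the two residuals, as a Mallows score with given weight function and scales does, and that Assumption~\ref{ass} holds. Keep the law of $(u,v,z)$ fixed and vary $\pi$. As an equation for $T-\theta$, \eqref{eq-m} does not involve $\pi$. If the solution is selected in a regression equivariant way, then neither does the law of $\xi_n$. The results then hold along \emph{every} sequence $\pi=\pi_n$, including the weak instrument sequences $\pi_n=\pi_0/\sqrt n$ of \citet{SS97}.

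\section{Conclusion}\label{sec-concl}
We derived the asymptotic distribution and the influence function of the robust CLR statistic from one expansion of the estimator and one quadratic equation. The equation turns the distribution function into the probability of a polynomial inequality, to which the normal approximation applies whatever the strength of the instruments. As in the propositions of KZ, the score is a given function and the statistics use the population matrix $\Sigma$. We have not treated versions in which these are estimated.

\section*{Appendix}

\begin{assumption}\label{ass}
The following hold for $\tau$ in some ball around $\theta$.
\begin{enumerate}[label=(\roman*)]
\item $\Psi(d,\tau)$ is measurable in $d$ and continuous in $\tau$. Under $F_\theta$, $\Psi(d,\theta)$ has mean zero and finite second moments.
\item $\|\Psi(d,\tau)-\Psi(d,\theta)\|\le a(d)\|\tau-\theta\|$, where $a$ is finite and $F_\theta$-integrable.
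\item $\Psi(d,\cdot)$ is differentiable at $\theta$ for $F_\theta$-almost every $d$, and $M$ is nonsingular.
\item $\Sigma$ is nonsingular.
\end{enumerate}
\end{assumption}

These conditions hold in the setting of KZ. Part (i) follows from items 3 and 4 of their Assumption~1, part (ii) from item 5, and part (iii) from items 6, 8 and 9. Part (iv) is needed to define their statistics, because $\det\Sigma=\det\Omega\det\Lambda$. We do not require a bounded score, so least squares is included under the usual moment conditions.

\subsection*{Proof of Lemma~\ref{lem-m}}
\begin{proof}
Replacing $\Psi$ by $M^{-1}\Psi$, we may assume $M=I$. Put $\dot\Psi=0$ where it is undefined. For large integers $j$, let
\[
R_j(d)=\sup_{0<\|h\|\le1/j}\|\Psi(d,\theta+h)-\Psi(d,\theta)-\dot\Psi(d)h\|\big/\|h\| .
\]
By continuity the supremum may be taken over a countable set, so $R_j$ is measurable. Since $R_j\le2a$ and $R_j\to0$ almost everywhere, $\int R_j\,dF_\theta\to0$.

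Let $G$ stand for $F_t$ as $t\downarrow0$, or for $F_n$ as $n\to\infty$. In both cases $\int f\,dG\to\int f\,dF_\theta$ for each finite integrable $f$, almost surely in the second case. Thus $m=\int\Psi(d,\theta)\,dG\to0$. The solutions $\theta+h$ of \eqref{eq-m} correspond to the fixed points of the continuous map $\Phi(h)=h+\int\Psi(d,\theta+h)\,dG$. For $\|h\|\le1/j$,
\begin{equation}\label{eq-fix}
\|\Phi(h)-m\|\le\kappa_j\|h\|,\qquad\text{where}\quad
\kappa_j=\Big\|I+\int\dot\Psi\,dG\Big\|+\int R_j\,dG\;\to\;\int R_j\,dF_\theta .
\end{equation}
Fix $\eta=1/j_0$ with $\int R_{j_0}\,dF_\theta<1/2$. Eventually $\kappa_{j_0}\le1/2$ and $\|m\|\le\eta/2$. Then $\Phi$ maps the ball $\|h\|\le\eta$ into itself, and has a fixed point there by Brouwer's theorem.

By \eqref{eq-fix}, any such fixed point satisfies $\|h\|\le2\|m\|\to0$. So \eqref{eq-fix} eventually applies to it for every $j$, which gives $h=m+o(\|m\|)$. For $G=F_t$ we have $m=t\Psi(d,\theta)$. For $G=F_n$ we have $\sqrt n\,m\overset{d}{\to}\mathcal N(0,\Sigma)$ by the central limit theorem.
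\end{proof}

\subsection*{Proof of Lemma~\ref{lem-poly}}
\begin{proof}
Otherwise, along a subsequence, there are sets $S_n=\{\max_jp_{jn}\le0\}$ of order $r$ for which $|P(\xi_n\in S_n)-P(\xi\in S_n)|$ stays away from zero. Replace any zero polynomial by $-1$, and divide each polynomial by the length of its coefficient vector. This does not change $S_n$. Along a further subsequence, the coefficients of each $p_{jn}$ converge to those of a nonzero polynomial $p_j$. By the continuous mapping theorem, $\max_jp_{jn}(\xi_n)$ and $\max_jp_{jn}(\xi)$ both converge in distribution to $\max_jp_j(\xi)$. This limit has no atom at $0$, because a nonzero polynomial vanishes only on a Lebesgue null set. So the two probabilities have the same limit, a contradiction.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop-if}}
\begin{proof}
By Lemma~\ref{lem-m} and $H_0$, $g(F_t)=t\dot g+o(t)$. With $D$ fixed, $\sqrt{RAR}$ and $\sqrt{RK}$ are seminorms of $g$, so their influence functions are the same seminorms of $\dot g$. If $\tilde D=0$, then $RCLR=RAR$. If $\tilde D\ne0$, then $RW$ is a positive constant, while $RAR$ and $RCLR$ tend to $0$ with $t$. Hence \eqref{eq-quad} gives $RCLR=RK\cdot RW/(RW+RCLR-RAR)=RK\{1+o(1)\}$.
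\end{proof}

\subsection*{Proof of Proposition~\ref{prop-main}}
\begin{proof}
Write $(A,K,W,L)=n(RAR,RK,RW,RCLR)$, regarded as functions of $T$. Let $P$ refer to $T=T(F_n)=\theta+\Sigma^{1/2}\xi_n/\sqrt n$, and $P^*$ to the exactly normal vector $T=\theta+\Sigma^{1/2}\xi/\sqrt n$. On sets of order $r+6$, the two laws differ by at most $e_{n,r+6}$, which tends to zero by Lemmas~\ref{lem-m} and~\ref{lem-poly}.

Let $c>0$. Since the smaller root of \eqref{eq-quad} is not positive,
\begin{equation}\label{eq-ineq}
L\le c\iff WK\le c(c+W-A).
\end{equation}
For $D\ne0$ this reads
\[
nW(g^\top D)^2\le c(c+W-A)\,D^\top\Omega D,
\]
a polynomial inequality of degree at most six in $T$. The exceptional set $\{\|D\|^2\le0\}$ has $P^*$-probability zero, and hence $P$-probability at most $e_{n,r+6}$. Therefore
\begin{equation}\label{eq-transfer}
\big|P(L\le c,\,D\in B)-P^*(L\le c,\,D\in B)\big|\le2e_{n,r+6}.
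\end{equation}
The same argument applies to the events $A\le c$ and $K\le c$.

Under $P^*$, the pair $(g,D)$ is normal with $n\operatorname{Cov}(D,g)=C-C\Omega^{-1}\Omega=0$. So $Z=\sqrt n\,\Omega^{-1/2}g\sim\mathcal N(0,I_k)$ is independent of $D\sim\mathcal N(\pi,\Lambda/n)$. Given $D=\tilde D\ne0$, express $Z$ in an orthonormal basis whose first vector is parallel to $\Omega^{1/2}\tilde D$. Then $K=Z_1^2$ and $A-K=Z_2^2+\dots+Z_k^2$ are independent $\chi^2_1$ and $\chi^2_{k-1}$ variables, and $W=\tilde W$. As $(A-W)^2+4WK=(A+W)^2-4W(A-K)$, the conditional distribution function of $L$ is $H_{\tilde W}$. Thus the $P^*$ term in \eqref{eq-transfer} is the integral in \eqref{eq-main}, and $A\sim\chi^2_k$ and $K\sim\chi_1^2$ under $P^*$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor}}
\begin{proof}
By \eqref{eq-ineq}, $H_w(c)=P\{\chi^2_1/c+\chi^2_{k-1}/(c+w)\le1\}$. This is strictly increasing in $c$ and jointly continuous in $(w,c)\in[0,\infty]\times(0,\infty)$. It lies between $P(\chi^2_k\le c)$ and $P(\chi^2_1\le c)$, so it extends continuously to $[0,\infty]^2$. Hence $w\mapsto H_w$ is continuous on $[0,\infty]$ in the supremum norm. In particular, $H_w$ is a uniformly continuous function of $\sqrt w\in[0,\infty)$.

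(a) Let $B$ be the ball of radius $\varepsilon/\sqrt n$ around $\tilde D$. For fixed $\varepsilon$, $P^*(D\in B)$ stays away from zero, and it differs from $P(D\in B)$ by $o(1)$. By \eqref{eq-main}, the conditional probability is an average of $H_W(c)$ over $D\in B$, up to an error that vanishes uniformly in $c$. On $B$ we have $|W^{1/2}-\tilde W^{1/2}|\le\varepsilon\|\Lambda^{-1/2}\|$, so uniform continuity gives the claim.

(b) The test rejects when $U=H_W(L)$ exceeds $1-\alpha$, and $U$ is uniform on $(0,1)$ under $P^*$. Fix a small $\varepsilon>0$. Split $[0,\infty)$ into finitely many intervals $I_j$, closed at each finite right endpoint, with points $w_j$ such that $\|H_w-H_{w_j}\|_\infty\le\varepsilon$ for $w\in I_j$. Put $U'=H_{w_j}(L)$ when $W\in I_j$, so that $|U'-U|\le\varepsilon$. For $0<q<1$, the event $U'\le q$ is the disjoint union of the events $\{L\le H_{w_j}^{-1}(q),\,W\in I_j\}$. Each is a difference of two nested events covered by \eqref{eq-transfer} with $r=2$. Hence $|P(U'\le q)-q|\le\varepsilon+o(1)$. Taking $q=1-\alpha\pm\varepsilon$ gives $|P(U>1-\alpha)-\alpha|\le2\varepsilon+o(1)$.
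\end{proof}

\end{document}
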